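# On a Sharp Convergence Threshold for a Stochastic Trust-Region Method with Inexact Restoration and Unbounded Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** SIRTR is a trust-region method for finite sums that treats the sample size $M$ as a variable and penalizes small samples through an infeasibility measure $h(M)$. It converges almost surely if its gradient estimates are accurate with a sufficiently large fixed probability. We ask whether this remains true for an expectation, where feasibility can never be restored. We consider smooth objectives with bounded noise, fresh samples, a polynomially decaying $h$, and a regularly growing minimum sample size $S(\delta)$ of order at least $\delta^{-2}$, where $\delta$ is the radius. The gradient tends to zero almost surely if either $Mh(M)/\log M$ or $\delta^2S(\delta)/\log(1/\delta)$ tends to infinity. If both ratios are bounded, the method can fail with probability one, even with exact gradients. For $h(M)=1/M$ and $S(\delta)=s\delta^{-2}$, which meet the known accuracy requirements when $s$ is large, each stationary point with nondegenerate noise is the limit of the iterates with probability zero. We also show that the accepted sample sizes must satisfy $\sum_k\sqrt{\log M_k/M_k}<\infty$ when the variance of the function noise stays away from zero.

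**Keywords:** trust-region methods; inexact restoration; penalty parameter; non-convergence

**MSC:** 65K05; 90C30; 90C15

## 1. Introduction

Learning from a data stream and optimizing a simulated system both lead to the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E(\phi(x,\xi)), \tag{1}$$

where $\xi$ can be sampled as often as desired. Trust-region methods with random models [1,2] address (1) by prescribing the accuracy of the estimates in terms of the radius. Inexact restoration [3,4] instead regards inaccuracy as the violation of a constraint. It accepts steps according to a merit function $\theta f_M+(1-\theta)h(M)$, where $f_M$ is an average over $M$ samples, $h$ is an infeasibility measure, and $\theta$ is a non-increasing penalty parameter.

The stochastic inexact restoration trust-region (SIRTR) method [5] combines these ideas for a sum of $N$ terms. Bellavia, Morini and Rebegoldi [6] proved that it drives the gradient to zero almost surely. Their accuracy requirements concern gradients only, and are met by samples of order $\delta^{-2}$ at radius $\delta$, whereas the function estimates in [2] call for order $\delta^{-4}$. The proof uses a positive lower bound on $\theta$, which depends on the smallest nonzero value of $h$ and hence on the finiteness of $N$.

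Inexact restoration methods for (1) secure such a bound by other means. Krejić, Krklec Jerinkić and Ostojić [7] suggest $h(M)=1/M$ and assume that restoration raises the estimated objective by at most a multiple of $h(M)$. Morini and Rebegoldi [8] modify SIRTR: they reject any iteration that would push $\theta$ below a fixed level, and they return to samples of order $\delta^{-4}$. This leaves a basic question. *Does SIRTR itself converge when the data are unlimited, and for which infeasibility measures?*

In this paper, we answer it for smooth objectives with bounded noise and the sampling rules of Section 2, which include a minimum sample size $S(\delta)$.

- If the variance of the function noise stays away from zero, the accepted sample sizes $M_k$ satisfy $\sum\sqrt{\log M_k/M_k}<\infty$ almost surely (Theorem 1).
- The method converges if $h(M)\gg\log M/M$ or $S(\delta)\gg\delta^{-2}\log(1/\delta)$. No lower bound on $\theta$ is assumed or enforced. If $h$ and $S$ are both at most of these orders, it can fail almost surely with exact gradients (Theorem 2).
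- For $h(M)=1/M$ and $S(\delta)=s\delta^{-2}$, the probability of converging to a given stationary point with nondegenerate noise is zero (Theorem 3). This includes minimizers of strongly convex quadratics.

A vanishing merit parameter is a recognized difficulty in stochastic sequential quadratic programming [9]. The closest negative result we know is due to Huang and Zhang [10], who show that probabilistic direct search can stall with positive probability when its probabilistic requirement is violated. Here the requirements of [6] hold, with probabilities as close to one as desired, and failure is almost sure.

Section 2 describes the method. Section 3 contains the convergence and non-convergence results. Section 4 illustrates them, derives consequences for the sample cost, and gives a modification that removes the failure. Section 5 concludes.

**Notations:** The Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive deterministic constants, which depend on the problem and the parameters and may change from line to line. We set

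$$\omega(M)=\sqrt{(1+\log M)/M},\qquad M\ge1.$$

This function is decreasing and at most $1$. Moreover, $\omega(M')\le\sqrt\Lambda\,\omega(M)$ if $M'\ge M/\Lambda$ and $\Lambda\ge1$. The standard probabilistic theorems that we use are in [14,15].

## 2. The SIRTR Method with Unbounded Sample Size

The method is specified by two functions. Below, $\gamma>1$ is the radius update factor and $\delta_{\max}$ is the largest radius.

**Assumption 1.**

*(i) The function $h:\{1,2,\dots\}\to(0,\infty)$ is non-increasing. There are $\tilde c>1$ and $0<\underline r\le r<1$ such that $\underline r\,h(M)\le h(\lceil\tilde cM\rceil)\le r\,h(M)$ for all $M$.*

*(ii) The function $S:(0,\delta_{\max}]\to(0,\infty)$ is non-increasing. There is $\Gamma$ such that $\gamma^2S(\delta)\le S(\delta/\gamma)\le\Gamma S(\delta)$ for all $\delta$.*

Iterating these inequalities gives $\alpha_1,\alpha_2>0$ such that

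$$c\Big(\frac{M'}M\Big)^{\alpha_1}\le\frac{h(M)}{h(M')}\le C\Big(\frac{M'}M\Big)^{\alpha_2}\quad(M\le M'),\qquad S(\delta)\ge c\,\delta^{-2}. \tag{2}$$

---

**Algorithm 1** SIRTR for Problem (1)

Given $x_0\in\mathbb R^n$, an integer $N_0\ge1$, $\eta_1,\theta_0\in(0,1)$, $\eta_2,\mu>0$, $c_g\in(0,1]$ and $0<\delta_0<\delta_{\max}$, let $F_0$ be the average of $\phi(x_0,\cdot)$ over $N_0$ samples. For $k=0,1,\dots$:

**1. Reference sample size.** Set $\widetilde N_{k+1}=\lceil\tilde cN_k\rceil$, $h_k=h(N_k)$ and $d_k=h_k-h(\widetilde N_{k+1})$.

**2. Trial sample size.** Let $M_k$ be the smallest integer $M\ge S(\delta_k)$ such that

$$h(M)-h(\widetilde N_{k+1})\le\mu\delta_k^2. \tag{3}$$

**3. Trust-region model.** Let $g_k$ be the average of $\nabla\phi(x_k,\cdot)$ over $\lceil\max\{S(\delta_k),c_gM_k\}\rceil$ fresh samples. Set $p_k=-\delta_kg_k/\|g_k\|$, or $p_k=0$ if $g_k=0$. Let $f^t_k$ be the average of $\phi$ over $M_k$ further fresh samples, and set $m_k=f_k^t(x_k)-\delta_k\|g_k\|$. Define

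$$\begin{aligned}\mathrm{Pred}_k(\theta)&=\theta(F_k-m_k)+(1-\theta)d_k,\\ \mathrm{Ared}_k(\theta)&=\theta\big(F_k-f^t_k(x_k+p_k)\big)+(1-\theta)\big(h_k-h(M_k)\big).\end{aligned} \tag{4}$$

**4. Penalty parameter.** Let $\theta_{k+1}$ be the largest $\theta\le\theta_k$ such that $\mathrm{Pred}_k(\theta)\ge\eta_1d_k$.

**5. Acceptance test.** The iteration is *successful* if $\mathrm{Ared}_k(\theta_{k+1})\ge\eta_1\mathrm{Pred}_k(\theta_{k+1})$ and $\|g_k\|\ge\eta_2\delta_k$. In that case set

$$x_{k+1}=x_k+p_k,\quad N_{k+1}=M_k,\quad F_{k+1}=f^t_k(x_{k+1}),\quad\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}.$$

Otherwise keep $x_k,N_k,F_k$ and set $\delta_{k+1}=\delta_k/\gamma$.

---

This is Algorithm 1 of [6] with the upper bound $N$ removed.

- The quantities $M_k$ and $F_k$ are denoted there by $N^t_{k+1}$ and $f_{N_k}(x_k)$. Steps 4 and 5 are unchanged.
- Steps 1–3 follow the sampling rules (43), (48) and (49) of the implementation SIRTR$_{\rm p}$ in [6], without the safeguards involving $N_0$ and $N$. In that implementation, $S(\delta)$ is of order $\delta^{-2}$.
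- Assumption 1 gives $(1-r)h_k\le d_k\le h_k$.

## 3. Convergence Analysis

**Assumption 2.** *Each function $\phi(\cdot,\xi)$ is continuously differentiable. The function $f$ is bounded from below and has an $L$-Lipschitz gradient. There is $\sigma>0$ such that, for all $x$ and $\xi$,*

$$|\phi(x,\xi)-f(x)|\le\sigma,\qquad\|\nabla\phi(x,\xi)-\nabla f(x)\|\le\sigma.$$

This covers the sigmoid least-squares loss used in [6] when the features are bounded. **Assumptions 1 and 2 are in force from now on.** We denote by $v(x)$ the variance of $\phi(x,\xi)$ and by $\Sigma(x)$ the covariance matrix of $\nabla\phi(x,\xi)$. Dominated convergence shows that both are continuous and that $\mathbb E(\nabla\phi(x,\xi))=\nabla f(x)$.

Let $\mathcal F_k$ be generated by the samples drawn before iteration $k$, and let $\mathcal F_{k+1/2}$ also include the gradient sample of iteration $k$. Let $\mathcal K$ be the set of successful iterations. The errors are

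$$e_k=f_k^t(x_k)-f(x_k),\qquad w_k=(f^t_k-f)(x_k+p_k)-e_k,$$

$$\zeta_k=g_k-\nabla f(x_k),\qquad\bar e_k=F_k-f(x_k).$$

Thus $\bar e_{k+1}=e_k+w_k$ if $k\in\mathcal K$, and $\bar e_{k+1}=\bar e_k$ otherwise. We also set

$$z_k=\max\{|e_k|,\,|w_k|/\delta_k,\,\|\zeta_k\|\},\qquad\lambda_k=1/\theta_k,$$

$$u_k=m_k-F_k=e_k-\bar e_k-\delta_k\|g_k\|. \tag{5}$$

Given $\mathcal F_{k+1/2}$, both $e_k$ and $w_k/\delta_k$ are averages of $M_k$ independent centered variables bounded by $\sigma$. Hoeffding's inequality, applied to these and to the coordinates of $\zeta_k$, gives

$$\mathbb P(z_k>t\mid\mathcal F_k)\le Ce^{-cM_kt^2},\qquad\mathbb E(z_k^2\mid\mathcal F_k)\le C/M_k. \tag{6}$$

The accuracy requirement in ([6], Assumption 4) concerns the events that $g_k$ and $\nabla f^t_k(x_k)$ lie within $\nu\delta_k$ of $\nabla f(x_k)$. They must be conditionally independent, with probabilities whose product exceeds $1/2$. If $S(\delta)\ge s\delta^{-2}$, each has probability at least $1-\sigma^2/(s\nu^2)$ by Chebyshev's inequality. The requirement therefore holds for large $s$.

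### 3.1. Preliminary Results

We divide the iterations into *blocks*, each ending at a successful iteration; there may be a final infinite block without success. Within a block, $N_k$ is constant and the radius decreases geometrically. Hence

$$\sum_{l\le k<K}\delta_k^2\le C_\gamma\Big(\delta_l^2+\sum_{k\in\mathcal K,\ l\le k<K}\delta_k^2\Big), \tag{7}$$

where $C_\gamma$ depends only on $\gamma$. Parts (i), (iii) and (iv) of the next lemma adapt computations from [5].

**Lemma 1.** *The following hold for every realization.*

*(i) We have $\mathrm{Pred}_k(\theta_{k+1})\ge\eta_1d_k\ge\eta_1(1-r)h_k$ and*

$$\lambda_{k+1}=\max\Big\{\lambda_k,\ \frac{1+u_k/d_k}{1-\eta_1}\Big\}. \tag{8}$$

*(ii) If $M_k>\lceil S(\delta_k)\rceil$, then $\delta_k^2\le Ch(M_k)$. There is a deterministic $\Lambda\ge1$ such that $M_k\ge N_k/\Lambda$ for all $k$, and $M_{k+1}\le\Lambda M_k$ for $k\in\mathcal K$.*

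*(iii) For $l\le K$,*

$$\sum_{k\in\mathcal K,\ l\le k<K}h_k\le Ch_l+C\theta_l\max_{l\le k\le K}(F_l-F_k). \tag{9}$$

*In particular, $\sum_{k\in\mathcal K}h_k\le C$.*

*(iv) Iteration $k$ is successful if $\|g_k\|\ge\eta_2\delta_k$ and*

$$(1-\eta_1)\,\mathrm{Pred}_k(\theta_{k+1})\ge2\delta_kz_k+(L+\mu)\delta_k^2. \tag{10}$$

**Proof.** (i) The inequality in Step 4 is equivalent to $\theta(u_k+d_k)\le(1-\eta_1)d_k$.

(ii) If $M_k>\lceil S(\delta_k)\rceil$, then $M_k-1$ violates (3), so $\mu\delta_k^2<h(M_k-1)\le Ch(M_k)$.

Before the first success, $M_k\ge N_k/N_0$. Otherwise let $i$ be the last success before $k$, so that $N_k=M_i$ and $\delta_k\le\gamma\delta_i$. If $M_i=\lceil S(\delta_i)\rceil$, then $N_k\le\lceil\Gamma S(\delta_k)\rceil\le CM_k$. If not, then $h(M_k)\le h_k+\mu\gamma^2\delta_i^2\le Ch_k$, and (2) gives $N_k\le CM_k$.

Finally, if $k\in\mathcal K$, then $S(\delta_{k+1})\le S(\delta_k)\le M_k$. Hence $M_{k+1}\le\widetilde N_{k+2}\le(\tilde c+1)M_k$.

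(iii) The sequence $\rho_k=\theta_k/(1-\theta_k)$ is non-increasing. The acceptance test and (i) give

$$\rho_{k+1}(F_k-F_{k+1})+h_k-h_{k+1}\ge\eta_1^2(1-r)h_k\qquad(k\in\mathcal K),$$

and the left side vanishes for $k\notin\mathcal K$. Let $\underline F=\min_{l\le k\le K}F_k$ and $\psi_k=\rho_k(F_k-\underline F)+h_k\ge0$. The left side is at most $\psi_k-\psi_{k+1}$, and summation gives (9). The last claim follows from $F_0-F_k\le f(x_0)-\inf f+2\sigma$.

(iv) By the Lipschitz continuity of $\nabla f$,

$$f^t_k(x_k+p_k)-m_k=f(x_k+p_k)-f(x_k)-g_k^Tp_k+w_k\le2\delta_kz_k+L\delta_k^2. \tag{11}$$

Together with (3), this bounds $\mathrm{Pred}_k-\mathrm{Ared}_k$ by the right side of (10). □

**Lemma 2.** *For every realization, $M_k\to\infty$ and $\delta_k\to0$. There is an almost surely finite random variable $Z$ such that, for all $k$,*

$$z_k\le Z\omega(M_k),\qquad z_k+|\bar e_k|\le Z\omega(N_k).$$

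**Proof.** If $M_k\le M$, then $N_k\le\Lambda M$ and $\delta_k\ge cM^{-1/2}$. By Lemma 1(iii) and (2), at most $CM^{\alpha_2}$ blocks have $N_k\le\Lambda M$. Each contains at most $C(1+\log M)$ iterations with $\delta_k\ge cM^{-1/2}$. Thus at most $CM^{\alpha_2+1}$ indices have $M_k\le M$.

Consequently $M_k\to\infty$, and $\sum_kM_k^{-q}\le C$ for $q=\alpha_2+2$. By Step 2, $M_k$ is bounded along any subsequence on which $\delta_k$ is bounded away from zero. Hence $\delta_k\to0$.

For a large constant $Z_0$, (6) gives $\mathbb P(z_k>Z_0\omega(M_k)\mid\mathcal F_k)\le CM_k^{-q}$. The expected number of these events is finite, which proves the first bound. The second follows, after enlarging $Z$, from Lemma 1(ii) and from $|\bar e_{k+1}|\le(1+\delta_{\max})z_k$ for $k\in\mathcal K$. □

The next lemma takes the place of a lower bound on the penalty parameter. It uses the merit function divided by $\theta_k$.

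**Lemma 3.** *Almost surely, $f(x_k)$ converges and*

$$\sum_{k\in\mathcal K}\big(\lambda_{k+1}h_k+|u_k|\big)<\infty.$$

**Proof.** Set $V_k=F_k+(\lambda_k-1)h_k$ and

$$P_k=\lambda_{k+1}\mathrm{Pred}_k(\theta_{k+1})=(\lambda_{k+1}-1)d_k-u_k\ge\eta_1\lambda_{k+1}d_k.$$

The acceptance test gives

$$V_{k+1}\le V_k+(\lambda_{k+1}-\lambda_k)h_k-\eta_1P_k\mathbb 1_{\{k\in\mathcal K\}}.$$

Consider the indices with $2^j\le N_k<2^{j+1}$ and $\lambda_{k+1}>\lambda_k$. By (5), (8) and Lemma 2, they satisfy $\lambda_{k+1}\le C(1+Z\omega(2^j)/h(2^j))$. The intervals $(\lambda_k,\lambda_{k+1}]$ are disjoint, so

$$\sum_k(\lambda_{k+1}-\lambda_k)h_k\le C\sum_{j\ge0}\big(h(2^j)+Z\omega(2^j)\big)<\infty.$$

Since $V_k$ is bounded from below, it converges and $\sum_{\mathcal K}P_k<\infty$. Both $\lambda_{k+1}h_k$ and $|u_k|$ are at most $CP_k$, which proves the summability.

If $\mathcal K$ is finite, $x_k$ is eventually constant. Otherwise $N_k\to\infty$, and $V_k-f(x_k)=\bar e_k+(\lambda_k-1)h_k$ tends to zero along $\mathcal K$. Since $x_k$ is constant on blocks, $f(x_k)$ converges. □

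We also need a simple form of the classical lower bound for moderate deviations.

**Lemma 4.** *Let $Y_1,Y_2,\dots$ be independent, identically distributed and centered, with $|Y_i|\le\sigma$ and variance at least $v_0>0$. There are $b_0>0$ and $\overline M$, depending only on $\sigma$ and $v_0$, such that*

$$\mathbb P\Big(\frac1M\sum_{i=1}^MY_i\ge b_0\,\omega(M)\Big)\ge M^{-1/8}\qquad(M\ge\overline M).$$

**Proof.** By the Berry–Esseen theorem, a sum of $m$ terms exceeds $\sqrt{v_0m}$ with probability at least $1/8$, once $m$ is large in terms of $\sigma$ and $v_0$. Split the $M$ terms into $q=\lfloor\log M/(8\log8)\rfloor$ groups of size at least $\lfloor M/q\rfloor$. With probability at least $8^{-q}\ge M^{-1/8}$, the total exceeds $q\sqrt{v_0\lfloor M/q\rfloor}\ge b_0M\omega(M)$. □

### 3.2. The Convergence Threshold

If the algorithm stays for long at sample sizes near $M$, it meets an error of order $\omega(M)$. The update (8) records this error permanently. Each later success at that size must then reduce $V_k$ by a comparable amount. The following theorem makes this precise.

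**Theorem 1.** *Almost surely on the event $\{\liminf_kv(x_k)>0\}$,*

$$\sum_{k\in\mathcal K}\sqrt{\frac{1+\log M_k}{M_k}}<\infty.$$

**Proof.** It suffices to fix $v_0>0$ and work on the event that $v(x_k)\ge v_0$ for all large $k$. Write $\omega_k=\omega(M_k)$ and $W_K=\sum_{k\in\mathcal K,\,k\le K}\omega_k$.

For $k\in\mathcal K$, Lemma 1(ii) gives $M_k/\Lambda\le M_{k+1}\le\Lambda M_k$. By Lemma 4, there is $b>0$ such that

$$\mathbb P(e_{k+1}\ge3b\omega_k\mid\mathcal F_{k+3/2})\ge(\Lambda M_k)^{-1/8} \tag{12}$$

whenever $k\in\mathcal K$, $v(x_{k+1})\ge v_0$ and $M_k\ge\Lambda\overline M$. Define

$$\mathcal K_1=\{k\in\mathcal K:\delta_{k+1}\|g_{k+1}\|>b\omega_k\},\qquad\mathcal K_2=\{k\in\mathcal K:e_k+w_k>b\omega_k\},$$

and let $\mathcal K_3$ consist of the remaining $k\in\mathcal K$ with $v(x_{k+1})\ge v_0$. These sets cover all but finitely many successes. We show that, almost surely on $\{W_K\to\infty\}$, each contributes $o(W_K)$ to $W_K$. This forces that event to be null.

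*The set $\mathcal K_1$.* For $k\in\mathcal K$, (5) reads $\delta_k\|g_k\|=(\bar e_{k+1}-\bar e_k)-u_k-w_k$. The first term telescopes. Lemmas 2 and 3 therefore give

$$\sum_{k\in\mathcal K,\,k\le K}\delta_k\|g_k\|\le O(1)+Z\sum_{k\in\mathcal K,\,k\le K}\delta_k\omega_k=o(W_K).$$

For $k\in\mathcal K$ we have $\delta_k\le\|g_k\|/\eta_2$, and so

$$\delta_{k+1}\|g_{k+1}\|\le\gamma\delta_k\big(\|g_k\|+L\delta_k+z_k+z_{k+1}\big)\le C\delta_k\|g_k\|+CZ\delta_k\omega_k.$$

Hence $\mathcal K_1$ contributes $o(W_K)$.

*The set $\mathcal K_2$.* For every $k$, let $X_k=\omega_k\mathbb 1_{\{e_k+w_k>b\omega_k\}}\in[0,1]$. Hoeffding's inequality gives $\mathbb E(X_k\mid\mathcal F_k)\le\omega_kM_k^{-a}$ with $a=b^2/(2\sigma^2)$. Since $e^x\le1+2x$ on $[0,1]$, the process

$$\exp\sum_{k\le K}\big(X_k-2\,\mathbb E(X_k\mid\mathcal F_k)\big)$$

is a nonnegative supermartingale, and thus is almost surely bounded. It follows that

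$$\sum_{k\le K}X_k\le O(1)+2\sum_{k\le K}\omega_kM_k^{-a}.$$

The $m$-th iteration of the block after a success $i$ has $M_k\ge M_i/\Lambda$ and $M_k\ge c\gamma^{2m}$. That block adds at most $C\omega_iM_i^{-a/2}$ to the last sum. As $M_i\to\infty$, the set $\mathcal K_2$ contributes $o(W_K)$.

*The set $\mathcal K_3$.* Let $\mathcal K_3^j=\{k\in\mathcal K_3:2^j\le M_k<2^{j+1}\}$, which is finite, and let $n_j=\lceil2^{j/4}\rceil$. The event $\{k\in\mathcal K^j_3\}$ belongs to $\mathcal F_{k+3/2}$. Consider the event that $\mathcal K_3^j$ has at least $n_j$ elements and that $e_{k+1}<3b\omega_k$ for each of the first $n_j$. For large $j$, (12) bounds its probability by

$$\big(1-(\Lambda2^{j+1})^{-1/8}\big)^{n_j}.$$

This bound is summable, so almost surely only finitely many of these events occur.

If $k\in\mathcal K_3^j$ and $e_{k+1}\ge3b\omega_k$, then $u_{k+1}\ge b\omega_k$ by (5). Hence $\lambda_{k+2}\ge b\omega_k/h(M_k)$ by (8). Every later $i\in\mathcal K^j_3$ then satisfies

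$$\omega_i\le C\lambda_{i+1}h(M_i)\le C\lambda_{i'+1}h_{i'},$$

where $i'$ is the first success after $i$. By Lemma 3,

$$\sum_{k\in\mathcal K_3}\omega_k\le O(1)+\sum_jn_j\,\omega(2^j)+C\sum_{k\in\mathcal K}\lambda_{k+1}h_k<\infty.\qquad\square$$

**Theorem 2.** *Consider the ratios*

$$\frac{Mh(M)}{\log M}\quad(M\to\infty),\qquad\frac{\delta^2S(\delta)}{\log(1/\delta)}\quad(\delta\to0). \tag{13}$$

*(a) If at least one of them tends to infinity, then $\mathbb P(\lim_k\|\nabla f(x_k)\|=0)=1$.*

*(b) If both remain bounded, then $\sum_k\|x_{k+1}-x_k\|<\infty$ almost surely on $\{\liminf_kv(x_k)>0\}$. Moreover, there is a convex problem with exact gradients on which $x_k$ almost surely converges to a non-stationary point, for every starting point and every choice of the parameters.*

**Proof.** (a) Fix a realization for which the conclusions of Lemmas 2 and 3 hold.

*Step 1: the lower limit is zero.* Suppose that $\|\nabla f(x_k)\|\ge2\epsilon>0$ for all large $k$. Then eventually $\|g_k\|\ge\epsilon\ge\eta_2\delta_k$. The set $\mathcal K$ is infinite, since otherwise $h_k$ would be eventually constant and (10) would eventually hold. Thus $N_k\to\infty$. We claim that

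$$\omega(N_k)=o(\delta_k). \tag{14}$$

Assume that the first ratio in (13) tends to infinity. Then $\omega(N_k)=o(\sqrt{h_k})$, and eventually $z_k\le\sqrt{h_k}$. Set $q_k=\delta_k^2/h_k$. By Lemma 1(i),(iv), there is $\beta\in(0,(1-r)/\mu]$ such that every large $k$ with $q_k\le\beta$ is successful. For such $k$, (3) gives $h_{k+1}\le h_k$, so $q_{k+1}\ge q_k$. If instead $q_k>\beta$, then $h_{k+1}\le(1/\beta+\mu)\delta_k^2$, so $q_{k+1}\ge\gamma^{-2}(1/\beta+\mu)^{-1}$. Hence $q_k$ is bounded away from zero, and (14) follows.

Assume now that the second ratio tends to infinity, so that $\omega(M_k)=o(\delta_k)$. Suppose that a success $i$ is followed by $m$ failures, and let $k=i+m+1$. For large $i$ we have $\delta_k=\gamma^{1-m}\delta_i$ and $N_k=M_i$. There are two cases:

- If $M_i=\lceil S(\delta_i)\rceil$, then $M_k\ge\gamma^{2m-2}S(\delta_i)$, which exceeds $\widetilde N_{k+1}$ when $m$ is large.
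- Otherwise Lemma 1(ii) gives $\mu\delta_k^2\le C\gamma^{-2m}h_k$.

We can therefore fix $m$, independently of $i$, so that $h_k-h(M_k)\ge\eta_1d_k$ in both cases. For this $m$, both $z_k$ and $\bar e_k$ are $o(\delta_k)$. By (5) and (11),

$$F_k-f^t_k(x_k+p_k)-\eta_1(F_k-m_k)\ge(1-\eta_1)\delta_k\|g_k\|-o(\delta_k)>0.$$

Thus $k$ is successful, whatever the value of $\theta_{k+1}$. All late blocks have length at most $m+1$. If $i$ is the last success before $k$, then $\omega(N_k)=\omega(M_i)=o(\delta_i)=o(\delta_k)$, which proves (14).

By (14) and Lemma 2, $z_k=o(\delta_k)$ and eventually $u_k\le-\epsilon\delta_k/2$. Then (8) shows that $\theta_k\ge\underline\theta>0$ along this realization. Hence $\mathrm{Pred}_k(\theta_{k+1})\ge\underline\theta\,\epsilon\,\delta_k/2$ for large $k$, and (10) makes all late iterations successful. This contradicts $\delta_k\to0$.

*Step 2: the upper limit is zero.* We use the classical trust-region argument. Fix $\epsilon>0$. For large $k\in\mathcal K$ with $\|\nabla f(x_k)\|\ge\epsilon$,

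$$f(x_k)-f(x_{k+1})\ge\delta_k(\epsilon-2z_k-L\delta_k)\ge\tfrac\epsilon2\|x_{k+1}-x_k\|.$$

Suppose that $\|\nabla f(x_l)\|\ge2\epsilon$ for a large $l$. By Step 1, there is a first $l'>l$ with $\|\nabla f(x_{l'})\|<\epsilon$. Then

$$f(x_l)-f(x_{l'})\ge\tfrac\epsilon2\|x_l-x_{l'}\|\ge\frac{\epsilon^2}{2L}.$$

Since $f(x_k)$ converges, there are only finitely many such $l$.

(b) When both ratios are bounded, Step 2 of the algorithm gives $M_k\le C\delta_k^{-2}\log(1/\delta_k)$ for large $k$. Hence $\delta_k\le C\omega(M_k)$, and Theorem 1 shows that the path has finite length.

For the last claim, take $n=1$ and $\phi(x,\xi)=\log(1+e^{-x})+\xi$, where $\xi$ is a uniform random sign. The gradients are exact, $v\equiv1$, and $f'$ has no zero. □

### 3.3. Almost Sure Avoidance of Stationary Points

A path of finite length might still end at a solution. We now rule this out for the measure suggested in [7] and sample sizes of the order used in [6].

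**Assumption 3.** *We have $h(M)=1/M$ and $S(\delta)=s\delta^{-2}$ for some $s>0$. The point $x^*$ satisfies $\nabla f(x^*)=0$ and $v(x^*)>0$, and $\Sigma(x^*)$ is positive definite.*

Under this assumption, both sample sizes in Step 3 lie between $s\delta_k^{-2}$ and $C\delta_k^{-2}$. Lemma 1(ii) and (6) give

$$\delta_k^2\le Ch_k,\qquad\mathbb E(z_k^2\mid\mathcal F_k)\le C\delta_k^2,\qquad h_{k+1}\le\delta_k^2/s\ \text{ if }k\in\mathcal K. \tag{15}$$

We call iteration $k$ *$\varrho$-local* if $\|x_k-x^*\|\le\varrho$ and $\delta_k\le\varrho$. The conditional bounds below also apply at stopping times, by splitting according to their value.

**Lemma 5.** *Let Assumption 3 hold.*

*(i) There are $\varrho_0,\pi_0,C_0>0$ such that, at every $\varrho_0$-local iteration,*

$$\mathbb P\big(\|g_k\|\ge\eta_2\delta_k,\ z_k\le C_0\delta_k\mid\mathcal F_k\big)\ge\pi_0.$$

*(ii) For every $A>0$ there are $\varrho(A),\pi(A)>0$ such that, at every $\varrho(A)$-local iteration,*

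$$\mathbb P(e_k>A\delta_k\mid\mathcal F_k)\ge\pi(A).$$

*If in addition $\|x_k-x^*\|\le A\delta_k$, then $\mathbb P(\|g_k\|<\eta_2\delta_k\mid\mathcal F_k)\ge\pi(A)$.*

**Proof.** Consider any sequence of states with $x\to x^*$ and $\delta\to0$. Along a subsequence, the two sample sizes multiplied by $\delta^2$ have positive limits. By Lindeberg's theorem, the scaled errors $e/\delta$ and $\zeta/\delta$ then converge in law to nondegenerate Gaussians. Such laws give positive mass to every nonempty open set.

If (ii) were false, one of its probabilities would tend to zero along such a sequence. For the second probability, we could also assume that the bounded vectors $\nabla f(x)/\delta$ converge. Both cases contradict the portmanteau theorem.

For (i), take $y=\pm(1,0,\dots,0)^T$ with $y^T\nabla f(x_k)\ge0$. Then $\|g_k\|\ge y^T\zeta_k$. The same argument bounds $\mathbb P(\|g_k\|\ge\eta_2\delta_k\mid\mathcal F_k)$ from below by some $2\pi_0>0$. By (15), we can choose $C_0$ such that $\mathbb P(z_k>C_0\delta_k\mid\mathcal F_k)\le\pi_0$. □

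We measure the state of the algorithm by

$$\Theta_k=\max\{\theta_k,\ \sqrt{h_k},\ |\bar e_k|\}>0.$$

Whatever its current value, this quantity can fall to the order of the radius in a bounded number of iterations.

**Lemma 6.** *Let Assumption 3 hold. There are an integer $m$ and $\varrho_1,\pi_1,C_1>0$ such that, at every $\varrho_1$-local iteration,*

$$\mathbb P\Big(\min_{k<l\le k+m}\Theta_l\le C_1\delta_k\ \Big|\ \mathcal F_k\Big)\ge\pi_1.$$

**Proof.** Failures preserve locality and $h_k$, while they divide the radius by $\gamma$. Suppose that the event in Lemma 5(i) occurs at each iteration from $k$ up to and including the first success $i$. Since $\delta_k^2\le Ch_k$, Lemma 1(i),(iv) gives $i\le k+m-2$ for a constant $m$. The supposition thus has probability at least $\pi_0^m$. It implies

$$\delta_i\le\delta_k,\qquad h_{i+1}\le\delta_i^2/s,\qquad|\bar e_{i+1}|\le C\delta_i.$$

Take $\varrho_1\le\min\{1,\varrho_0\}$. Then $\|g_{i+1}\|\le\sigma+2L$, so $u_{i+1}\ge e_{i+1}-(A-1)\delta_{i+1}$ for a constant $A$. Decrease $\varrho_1$ so that iteration $i+1$ is $\varrho(A)$-local. By Lemma 5(ii) and (15), with conditional probability at least $\pi(A)/2$ we have both $u_{i+1}\ge\delta_{i+1}$ and $z_{i+1}\le C\delta_{i+1}$.

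In that case (8) gives $\theta_{i+2}\le d_{i+1}/u_{i+1}\le\delta_i/s$. Whether or not iteration $i+1$ is successful, $\sqrt{h_{i+2}}$ and $|\bar e_{i+2}|$ are at most $C\delta_i$. Take $l=i+2$. □

**Lemma 7.** *Let Assumption 3 hold. There are $\varrho_2,\pi_2,R>0$ such that, at every $\varrho_2$-local iteration,*

$$\mathbb P\Big(\sum_{i\ge k}\delta_i\le R\,\delta_k\ \Big|\ \mathcal F_k\Big)\ge\pi_2.$$

**Proof.** Let $\varrho\le\varrho_1$, to be chosen below; the constants $C$ do not depend on it. Let $l$ be a stopping time with $\Theta_l\le\vartheta$, where $\vartheta$ is $\mathcal F_l$-measurable. Let $\tau$ be the first index $i\ge l$ that is not $\varrho$-local or has $\Theta_i\le\vartheta/2$. We first prove

$$\mathbb E\Big(\sum_{l\le i<\tau}\delta_i\ \Big|\ \mathcal F_l\Big)\le C_2\vartheta. \tag{16}$$

By monotone convergence, we may truncate $\tau-l$ at an arbitrary integer, so that all the expectations below are finite. They are conditional on $\mathcal F_l$. Set

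$$T=\sum_{l\le i<\tau}\delta_i,\qquad Q=\sum_{l\le i<\tau}\delta_i^2.$$

Call $i\in[l,\tau)$ *small* if $\delta_i\le\vartheta/(2C_1)$. At a small index, Lemma 6 gives $\tau\le i+m$ with probability at least $\pi_1$. The probability of more than $jm$ small indices is therefore at most $(1-\pi_1)^j$. At the other indices, $\delta_i\le2C_1\delta_i^2/\vartheta$. Hence

$$\mathbb E T\le C\vartheta+C\,\mathbb EQ/\vartheta. \tag{17}$$

All steps before $\tau$ lie within distance $2\varrho$ of $x^*$, where $\|\nabla f\|\le2L\varrho$. Thus

$$\max_{l\le i\le\tau}(F_l-F_i)\le2L\varrho T+2\vartheta+C\Big(\sum_{l\le i<\tau}z_i^2\Big)^{1/2}.$$

Combining this with (7), (9), (15) and Jensen's inequality, we get

$$\mathbb EQ\le C\vartheta^2+C\varrho\vartheta\,\mathbb ET+C\vartheta\sqrt{\mathbb EQ}.$$

Young's inequality gives $\mathbb EQ\le C\vartheta^2+C\varrho\vartheta\,\mathbb ET$. Then (17) becomes $\mathbb ET\le C\vartheta+C\varrho\,\mathbb ET$. Fixing $\varrho$ with $C\varrho\le1/2$ proves (16).

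Let $\tau^*\le\infty$ be the first index from $l$ onward that is not $\varrho$-local. Apply (16) successively with $\vartheta,\vartheta/2,\vartheta/4,\dots$. Since every $\Theta_i$ is positive, these stages cover $[l,\tau^*)$. The expected value of $\sum_{l\le i<\tau^*}\delta_i$ is therefore at most $2C_2\vartheta$. With probability at least $1/2$, this sum is at most $4C_2\vartheta$.

Now let $\vartheta=C_1\delta_k$, and let $l$ be the first index in $(k,k+m]$ with $\Theta_l\le\vartheta$. By Lemma 6, with probability at least $\pi_2=\pi_1/2$ this index exists and

$$\sum_{k\le i<\tau^*}\delta_i\le R\delta_k,\qquad R=m\gamma^m+4C_1C_2.$$

If $\tau^*$ were finite on this event, we would have $\|x_{\tau^*}-x^*\|\le(1+R)\varrho_2$ and $\delta_{\tau^*}\le\gamma R\varrho_2$. For small $\varrho_2$, this contradicts its definition. Hence $\tau^*=\infty$. □

We conclude by turning a uniform probability of failure into an almost sure statement. This scheme is familiar from the avoidance of unstable points in stochastic approximation [13], although here $x^*$ may be a strict minimizer.

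**Theorem 3.** *Under Assumption 3, for all parameter values and starting points,*

$$\mathbb P\Big(\lim_{k\to\infty}x_k=x^*\Big)=0.$$

*Suppose further that $\inf_xv(x)>0$ and that $f$ has at most countably many stationary points, with $\Sigma$ positive definite at each of them. Then $x_k$ almost surely converges to a non-stationary point.*

**Proof.** Let $E=\{x_k\to x^*\}$. On $E$, for each $\varrho>0$, all late iterations are $\varrho$-local. By the conditional Borel–Cantelli lemma, the event in Lemma 5(i) occurs infinitely often, almost surely on $E$. If $\mathcal K$ were finite, $h_k$ would be eventually constant, and Lemma 1(i),(iv) would make the late occurrences successful. Thus $\mathcal K$ is infinite almost surely on $E$.

For $i\in\mathcal K$, one of $x_i$ and $x_{i+1}$ is at distance at least $\delta_i/2$ from $x^*$. Hence infinitely many $k$ satisfy

$$\|x_k-x^*\|\ge\delta_k/(2\gamma).$$

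Suppose that such a $k$ is $\min\{\varrho_2,\varrho(R)\}$-local, and fix $m'$ with $\gamma^{m'}>2\gamma R$. As long as $\|x_l-x^*\|\le R\delta_l$, Lemma 5(ii) gives probability at least $\pi(R)$ to a further failure. With probability at least $\pi(R)^{m'}$, failures alone therefore lead to an index $l\ge k$ with $\|x_l-x^*\|>R\delta_l$. By Lemma 7, with probability at least $\pi_2$ the rest of the path is then too short to approach $x^*$.

Consequently, almost surely on $E$,

$$\mathbb P(E\mid\mathcal F_k)\le1-\pi_2\,\pi(R)^{m'}\quad\text{for infinitely many }k.$$

Lévy's zero–one law states that $\mathbb P(E\mid\mathcal F_k)\to1$ almost surely on $E$. Hence $\mathbb P(E)=0$. The last claim follows from Theorem 2(b) and a countable union. □

## 4. Analytical Illustration

**Power laws.** Let $\alpha,s>0$ and $\beta,\beta'\ge0$, and consider

$$h(M)=M^{-\alpha}\log^\beta(M+B),\qquad S(\delta)=s\,\delta^{-2}\log^{\beta'}(e\delta_{\max}/\delta).$$

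Assumption 1 holds when $B$ is large. By Theorem 2, the gradient tends to zero almost surely on every problem satisfying Assumption 2 **if and only if**

$$\alpha<1,\qquad\text{or}\qquad\alpha=1\text{ and }\beta>1,\qquad\text{or}\qquad\beta'>1.$$

When $\alpha=1$, $\beta=0$ and $\beta'=1$, a large $s$ makes the accuracy requirements of [6] fail with probability at most $C\delta_k^q$, for any prescribed $q$. Even this does not suffice.

**A strongly convex example.** Let $\xi_0,\dots,\xi_n$ be independent uniform signs and

$$\phi(x,\xi)=\tfrac12\|x\|^2+\xi_0+\sum_{j=1}^n\xi_j\sin x^{(j)},$$

where $x^{(j)}$ is the $j$-th coordinate. Then $f(x)=\frac12\|x\|^2$, $v\ge1$ and $\Sigma(0)=I$. With $h(M)=1/M$ and $S(\delta)=s\delta^{-2}$, Theorem 3 shows that the iterates almost surely converge to a nonzero point, however large $s$ is.

**Sample cost.** Let $\mathcal C(\epsilon)\le\infty$ be the number of samples drawn before the first iterate with $\|\nabla f(x_k)\|\le\epsilon$.

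**Corollary 1.**

*(i) For every $\beta>0$ there are a problem with exact gradients and a starting point such that, for all $h$ and $S$ satisfying Assumption 1, almost surely $\mathcal C(\epsilon)\ge\epsilon^{-6+\beta}$ for all small $\epsilon$.*

*(ii) If $h=\omega$ and $S(\delta)=\delta^{-4}\log(e\delta_{\max}/\delta)$, then $\mathcal C(\epsilon)=O(\epsilon^{-6}\log(1/\epsilon))$ almost surely, with a random constant.*

**Proof.** (i) Take $n=1$, $x_0=1$ and $\phi(x,\xi)=(1+x^2)^{-a/2}+\xi$, with $a>0$ and a uniform sign $\xi$. On $[1,\infty)$, $|f'(x)|$ is of order $x^{-1-a}$. Accepted steps move to the right by at most $|f'(x_k)|/\eta_2$, so each increases $x_k^{2+a}$ by at most $C$. Reaching accuracy $\epsilon$ thus takes at least $c\epsilon^{-(2+a)/(1+a)}$ successes.

By Theorem 1, $D=\sum_{\mathcal K}M_k^{-1/2}$ is finite. By Hölder's inequality, any $K$ successes use at least $K^3/D^2$ samples. Choose $a$ with $3(2+a)/(1+a)>6-\beta$.

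(ii) In this part, constants may depend on the realization. The size $M_k$ is of order $S(\delta_k)$, so $\omega(M_k)$ is of order $\delta_k^2$. Lemmas 1 and 2 give

$$\delta_k^2\le Ch_k,\qquad z_k\le C\delta_k^2,\qquad u_k\le Ch_k-\delta_k\|g_k\|.$$

Hence $\sum_k\delta_k^2<\infty$ by (7) and Lemma 1(iii), and $\lambda_k$ is bounded by (8). Either $-u_k\ge\delta_k\|g_k\|/2$ or $h_k\ge c\delta_k\|g_k\|$. In both cases, $\mathrm{Pred}_k(\theta_{k+1})\ge c\delta_k\|g_k\|$.

By Lemma 1(iv), iteration $k$ is successful if $\|\nabla f(x_k)\|>\epsilon$ and $\delta_k\le c\epsilon$. For small $\epsilon$, the radius therefore stays above a multiple of $\epsilon$ until accuracy $\epsilon$ is reached. This takes $O(\epsilon^{-2})$ iterations, each with $O(\epsilon^{-4}\log(1/\epsilon))$ samples. □

The exponent $6$ also appears in upper bounds for trust-region methods that evaluate the current and trial points on independent samples [11,12]. Ha, Shashaani and Pasupathy [11] lower it by using a common sample. SIRTR already evaluates both points on a common sample, but Corollary 1 shows that no choice of $h$ and $S$ in our class lowers the exponent.

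**A modification.** The reductions (4) compare the trial values with $F_k$, which comes from an older sample. Applying the common-sample principle of [11] to (4) removes the failure at no extra cost, since $f^t_k(x_k)$ is already computed.

**Proposition 1.** *Let $h(M)=1/M$, $S(\delta)=s\delta^{-2}$, $\theta_0\le1-\eta_1$ and $\sqrt s>C_\gamma\sigma/(\eta_1\eta_2)$, with $C_\gamma$ as in (7). If $F_k$ is replaced by $f_k^t(x_k)$ in (4), then $\|\nabla f(x_k)\|\to0$ almost surely.*

**Proof.** Step 4 now keeps $\theta_k=\theta_0$. For $U_k=f(x_k)+(\lambda_0-1)h_k$, the acceptance test gives

$$U_{k+1}\le U_k+|w_k|-\eta_1\eta_2\,\delta_k^2\,\mathbb 1_{\{k\in\mathcal K\}}.$$

Moreover, $\mathbb E(|w_k|\mid\mathcal F_k)\le\sigma\delta_k^2/\sqrt s$. Summing, taking expectations and using (7), we obtain $\mathbb E\sum_k\delta_k^2<\infty$ from the condition on $s$.

Almost surely, therefore, $\delta_k\to0$ and $\sum_k|w_k|<\infty$, and $z_k\to0$ by (6). Hence $U_k$ converges. So does $f(x_k)$, since $h_k$ either tends to zero or is eventually constant.

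Lemma 1(iv) remains valid, and $\mathrm{Pred}_k(\theta_0)\ge\theta_0\delta_k\|g_k\|$. If the gradient stayed away from zero, all late iterations would be successful, contradicting $\delta_k\to0$. Step 2 in the proof of Theorem 2(a) completes the argument. □

## 5. Conclusions

For smooth expectations with bounded noise and the sampling rules of Section 2, the convergence of SIRTR changes at $h(M)\asymp\log M/M$ and $S(\delta)\asymp\delta^{-2}\log(1/\delta)$. Above either threshold, it converges without any safeguard on the penalty parameter. At or below both, accurate gradients do not suffice. With $h(M)=1/M$ and $S(\delta)=s\delta^{-2}$, it almost surely misses any given stationary point with nondegenerate noise.

These results are consistent with [6], whose theorem concerns a fixed finite data set. They do not cover its measure $(N-M)/N$, which depends on the size of that set. Theorem 2 also leaves undecided the oscillating case in which one ratio in (13) is unbounded but neither tends to infinity. Future work could determine how the threshold changes for heavy-tailed noise or nested samples.
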